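# Integer Local Minima in Unconstrained 0–1 Nonlinear Programming: A Proof Along the Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelon gave three piecewise linear formulations of the unconstrained 0–1 polynomial problem, and stated that their integer local minima are also local minima of the classical quadratic penalty formulation. We give a short proof of his comparison theorem, for any degree and any real coefficients. It rests on one observation: on the edges of the unit cube, the piecewise linear objective functions in the original variables coincide with the polynomial. This replaces the global inequality used in the original proof, which can fail in degree three.

**Key words.** 0–1 nonlinear programming, local minimum, quadratic penalty, concave extension.

## 1. Introduction

We consider the problem

$$(P)\qquad \mathrm{Min}\Big\{f(y)=\sum_{i=1}^m c_i\prod_{j\in N_i}y_j \;:\; y\in\{0,1\}^n\Big\},$$

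where the $c_i$ are real and the $N_i$ are nonempty subsets of $\{1,\dots,n\}$. We write $C=[0,1]^n$. Local minima are relative to the feasible set and need not be strict.

Rosenberg [7] showed that $f$ attains its minimum over $C$ at a vertex. Michelon [5] introduced three other continuous formulations, $(DCP)$, $(SLCP)$ and $(CMP)$, and compared them with a quadratic penalty formulation $(Q)$. His main theorem [5, Theorem 4.3] yields the relations

$$I(SLCP)=I(DCP)\subset I(CMP)\subset I(Q)$$

between their sets of integer local minima.

The difficulty lies in the last inclusion. In [5] it is deduced from an inequality between the two objective functions over all of $C$. That inequality is in turn approached through three auxiliary maximization problems, diagonal dominance of Hessians and total unimodularity. Example 4.3 below shows that it is false in general.

Our aim is to prove the whole theorem without this machinery. We compare $(CMP)$ with $f$ only along the $n$ edges at the given vertex. This gives the signs of the partial derivatives of $f$ there, and the mean value theorem finishes the proof.

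The use of such signs is not new. They give the classical test for a *one-flip minimum*, that is, a vertex with no better adjacent vertex (see Boros–Hammer [2]). Podobrii et al. [6, Section 2.1] use them to discuss the local minima of a multilinear function on a box. The closest result we know is that of Banerjee–Mahapatra–Chaudhury [1, Lemma 3.9]: for a quadratic objective and a symmetric separable penalty with positive inward slope, one-flip minima are local minima of the penalized problem. Here the degree is arbitrary and some penalty weights may vanish. What we add is the passage from $(CMP)$ to this first-order argument by way of the edges. None of the cited results is used in our proofs.

Sections 2 and 3 recall $(Q)$ and $(DCP)$. The theorem is stated and proved in Section 4.

## 2. The Penalty Formulation of (P)

Let $w_j$ be the sum of the $|c_i|$ over all $i$ such that $j\in N_i$ and $|N_i|\ge2$. The penalty problem of [5] is

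$$(Q)\qquad \mathrm{Min}\Big\{g(y)=f(y)+\frac12\sum_{j=1}^n w_j\,y_j(1-y_j)\;:\;y\in C\Big\}.$$

We need only two properties of the weights: they are nonnegative, and if $w_j=0$ then $y_j$ occurs in no nonlinear term of $g$.

## 3. The d-c Formulation of (P)

For $y\in C$, put

$$\mu_i(y)=\min_{j\in N_i}y_j,\qquad \lambda_i(y)=\max\Big\{0,\;1-\sum_{j\in N_i}(1-y_j)\Big\}.$$

A point lies on an *edge* of $C$ if at most one of its coordinates is fractional.

**LEMMA 3.1.** *We have $\lambda_i\le\mu_i$ on $C$, and $\lambda_i(y)=\mu_i(y)=\prod_{j\in N_i}y_j$ on every edge of $C$.*

*Proof.* For each $k\in N_i$, dropping the terms with $j\ne k$ from the sum gives $\lambda_i(y)\le y_k$. On an edge, either some $y_j$ with $j\in N_i$ is $0$, and the three expressions vanish; or all of these coordinates except possibly one are $1$, and the three expressions equal the remaining coordinate. □

Replacing each product by a minimum gives a difference of convex functions and the problem

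$$(DCP)\qquad \mathrm{Min}\Big\{D(y)=\sum_{i=1}^m c_i\mu_i(y)\;:\;y\in C\Big\}.$$

The next result is [5, Theorem 3.3]. It is not needed for the comparison theorem. We include the well-known threshold proof, which amounts to recognizing $D$ as the extension of $f$ studied by Lovász [4].

**THEOREM 3.2.** *$D$ attains its minimum over $C$ at a vertex, and this minimum is the optimal value $v$ of $(P)$.*

*Proof.* For $y\in C$ and $0<t\le1$, let $y^t$ be the vertex whose $j$th coordinate is $1$ exactly when $y_j\ge t$. The product $\prod_{j\in N_i}y^t_j$ is $1$ exactly when $t\le\mu_i(y)$. Hence $D(y)=\int_0^1 f(y^t)\,dt\ge v$, with equality when $y$ solves $(P)$. □

## 4. The Concave Formulations and Their Local Minima

Number the terms so that $1,\dots,p$ are the indices with $c_i\le0$ and $|N_i|\ge2$, and write $\mu=(\mu_1,\dots,\mu_p)$. The two concave problems of [5] are

$$(SLCP)\qquad \mathrm{Min}\Big\{L(y,u)=\sum_{i\le p}c_iu_i+\sum_{i>p}c_i\mu_i(y)\;:\;y\in C,\ 0\le u\le\mu(y)\Big\},$$

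$$(CMP)\qquad \mathrm{Min}\Big\{M(y)=\sum_{i\le p}c_i\lambda_i(y)+\sum_{i>p}c_i\mu_i(y)\;:\;y\in C\Big\}.$$

Every term of $L$ and of $M$ is concave; $M$ is the standard concave extension of $f$ (see Crama [3]). Since $c_i\le 0$ for $i\le p$, the definitions and Lemma 3.1 give

$$L(y,u)\ge D(y)=L(y,\mu(y))\quad\text{for all feasible }(y,u), \tag{4.1}$$

$$M\ge D\ \text{ on } C,\qquad M=D=f\ \text{ on the edges of } C. \tag{4.2}$$

In particular, by Theorem 3.2, both problems have optimal value $v$.

We now prove Michelon's theorem. Parts (i) and (ii) are routine and are left without proof in [5], and the argument for (iii) is his. The simplification is in (iv).

**THEOREM 4.1.**

(i) *If $x$ is a local minimum of $(DCP)$, then $(x,\mu(x))$ is a local minimum of $(SLCP)$.*

(ii) *If $(x,z)$ is a local minimum of $(SLCP)$, then $x$ is a local minimum of $(DCP)$.*

(iii) *Every integer local minimum $x$ of $(DCP)$ is a local minimum of $(CMP)$.*

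(iv) *Every integer local minimum $x$ of $(CMP)$ is a local minimum of $(Q)$.*

*Proof.* (i) For feasible $(y,u)$ with $y$ near $x$, (4.1) gives $L(y,u)\ge D(y)\ge D(x)=L(x,\mu(x))$.

(ii) For $y\in C$ and $i\le p$, put $u_i=\max\{0,\,z_i+\mu_i(y)-\mu_i(x)\}$. As $0\le z\le\mu(x)$, the point $(y,u)$ is feasible and tends to $(x,z)$ when $y\to x$. Also $u_i-z_i\ge\mu_i(y)-\mu_i(x)$ and $c_i\le0$. So, for $y$ near $x$,

$$D(y)-D(x)\ge L(y,u)-L(x,z)\ge0 .$$

(iii) For $y\in C$ near $x$, (4.2) gives $M(y)\ge D(y)\ge D(x)=M(x)$.

(iv) Put $\sigma_j=1-2x_j=\pm1$, so that the $j$th edge leaves $x$ in the direction $\sigma_je_j$. On this edge $M=f$, and $x$ is a local minimum of $M$. Therefore $\sigma_j\,\partial_jf(x)\ge0$, and

$$\sigma_j\,\partial_jg(x)=\sigma_j\,\partial_jf(x)+\tfrac12w_j\ \ge\ \tfrac12 w_j .$$

If $w_j>0$, then $\sigma_j\,\partial_jg$ is positive near $x$ by continuity. If $w_j=0$, it is a nonnegative constant. Thus all the functions $\sigma_j\,\partial_jg$ are nonnegative on some ball centred at $x$. For $y\in C$ in this ball we have $y_j-x_j=\sigma_j|y_j-x_j|$, and the mean value theorem gives a point $\xi$ between $x$ and $y$ with

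$$g(y)-g(x)=\sum_{j=1}^n\sigma_j\,\partial_jg(\xi)\,|y_j-x_j|\ \ge\ 0. \qquad\square$$

Let $I(\cdot)$ denote the set of integer local minima, where for $(SLCP)$ we keep only the component $x$. Theorem 4.1 gives

$$I(SLCP)=I(DCP)\subset I(CMP)\subset I(Q).$$

This completes the proof of the result of [5]. The edges also identify the middle set exactly, by the standard test for a concave function at a vertex.

**COROLLARY 4.2.** *$I(CMP)$ is the set of one-flip minima of $f$. Each of them is a local minimum on $C$ of every concave function $h$ that agrees with $f$ at the vertices.*

*Proof.* For a vertex $x$, let $x^j=x+\sigma_je_j$ be its $j$th neighbour. Since $f$ is affine on edges, $f(x^j)-f(x)=\sigma_j\,\partial_jf(x)$. We saw that this is nonnegative if $x\in I(CMP)$.

Conversely, suppose that $f(x^j)\ge f(x)$ for all $j$. Let $y\in C$, put $t_j=|y_j-x_j|$, and assume $s=\sum_jt_j\le1$. Then $y=(1-s)x+\sum_jt_jx^j$, so

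$$h(y)\ge(1-s)f(x)+\sum_jt_jf(x^j)\ge f(x)=h(x).$$

This applies in particular to $h=M$. □

The proof of (iv) in [5] uses the inequality $M\le g$, drawn from Lemma 4.2 of that paper. The following example shows that this inequality can fail arbitrarily close to an optimal vertex. It also shows that $g$, contrary to what is stated in [5], need not be concave, so that (iv) is not a special case of Corollary 4.2.

**EXAMPLE 4.3.** Let $f(y)=y_1y_2y_3-y_1-y_2-y_3$. Then $w_1=w_2=w_3=1$, and $(1,1,1)$ solves $(P)$ and $(CMP)$. On the diagonal,

$$M(s,s,s)=-2s,\qquad g(s,s,s)-M(s,s,s)=s\big(s-\tfrac12\big)(s-1).$$

Hence $g<M$ for $\frac12<s<1$. As $M$ is affine on the diagonal and equals $g$ at both ends, $g$ is not concave.

Finally, we use Michelon's own instance [5, Example 4.4] to check that both inclusions can be strict.

**EXAMPLE 4.4.** Let $f(y)=-4y_1y_2y_3+y_1y_2+y_1y_3+y_2y_3$. At the vertices with $0,1,2,3$ ones, $f$ takes the values $0,0,1,-1$. By Corollary 4.2, $I(CMP)$ contains $(0,0,0)$ but not $(1,1,0)$.

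- Since $D(s,s,s)=-s$, the origin is not in $I(DCP)$.
- At $(1,1,0)$ we have $w_j=6$, and the numbers $\sigma_j\,\partial_jg$ are $2,2,1$. They are positive, so $(1,1,0)\in I(Q)$ by the last step in the proof of Theorem 4.1.

## 5. Conclusion

The comparison of $(CMP)$ with $(Q)$ at a vertex is settled by the edges through that vertex, and no inequality between the two objective functions is required. The size of the penalty plays no role. The proof of (iv) holds for any nonnegative weights that are positive on the variables occurring in nonlinear terms, and so it also covers the uniform penalty $\frac\rho2\sum_jy_j(1-y_j)$ for every $\rho>0$. Moreover, by Corollary 4.2, no concave function on $C$ that agrees with $f$ at the vertices has fewer integer local minima than $M$.
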